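# MINIMIZING THE LEAST-SQUARES BACKWARD ERROR OVER A SUBSPACE: AN EIGENVALUE FORMULA FOR ANY NUMBER OF RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eigenvalue formula is given for the smallest backward error attainable for the real $m\times n$ problem $\min_X\|AX-B\|_F$ when the $d$ columns of $X$ are confined to a prescribed subspace. The formula is exact when the two copies of $A$ in the normal equations are perturbed separately, a measure that is within a factor $\sqrt2$ of the usual spectral-norm backward error. For $d=1$ a variant is exact for the usual Frobenius-norm backward error. The proof yields a block Golub–Kahan method. In exact arithmetic and for $m\ge n+2d$, this method comes within any prescribed factor above $\sqrt2$ of the smallest spectral-norm backward error that can be certified from the same matrix products. We also show that the best worst-case backward error over the $k$th Krylov subspace is exactly $\|A\|_2\sin(\pi/(4k+2))$. For one right-hand side, the better of LSQR and LSMR is within a factor 2 of the certifiable optimum. For two right-hand sides, block LSQR, block LSMR, and all their convex combinations can miss it by an arbitrarily large factor for arbitrarily many iterations.

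**Key words.** least-squares problem, backward error, multiple right-hand sides, LSQR, LSMR, LSMB, block Golub–Kahan process, eigenvalue optimization, stopping criteria

**AMS subject classifications.** 15A18, 15A63, 65F10, 65F20

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times d}$, an iterative method for

$$\min_X\|AX-B\|_F$$

builds a subspace, selects the columns of $X$ from it, and stops when the backward error is known to be small. We ask which $X$ it should select, and how small the backward error can then be.

For a linear system with one right-hand side this is a singular value problem. It is solved by GMBACK and MINPERT [13, 14] and, more recently, by MINBERR [2]. The least-squares case is harder, because the backward error of each candidate is itself defined by an eigenvalue problem [22].

Hallman and Gu [8] raised the question for $d=1$. Their method LSMB replaces the backward error by the Karlson–Waldén estimate, freezes a parameter of that estimate, and bounds the unexplored part of $A$. They proved that the resulting iterate lies between those of LSQR [17] and LSMR [3], and that its error bound improves on the better of theirs by at most $\sqrt2$. This leaves open what the actual minimum is, whether some other vector admits a much better bound, and what happens for $d>1$.

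Our main result, Theorem 3.3, answers the first question for every subspace and every $d$. Let $V$ have $\ell<m$ orthonormal columns. Then

$$\inf_{\operatorname{range}X\subseteq\operatorname{range}V}\eta(X)^2=\max_{c\ge0}\ \lambda_{m-\ell}\begin{pmatrix}AA^T&cI\\ cI&BB^T+AVV^TA^T\end{pmatrix}.\tag{1.1}$$

Here $\lambda_j$ is the $j$th smallest eigenvalue, and $\eta$ is the backward error when the two copies of $A$ in $A^T(B-AX)=0$ are perturbed separately. The usual spectral-norm backward error lies between $\eta$ and $\sqrt2\,\eta$ for all $d$. For $d=1$, one more scalar parameter gives the exact minimum of the Frobenius-norm backward error considered in [8]. The proof is constructive and rests on an Eckart–Young theorem for products of two matrices. We know of no earlier formula for any of these minima.

We then obtain three results on iterative methods.

1. *An optimal iterate and stopping rule.* A solver knows $A$ only through the products it has computed. For $m\ge n+2d$ we find exactly the smallest $\eta$ that these products can certify, with $X$ ranging over all of $\mathbb R^{n\times d}$. We give a block Golub–Kahan method that approaches this value to any prescribed accuracy. For $d=1$ the certifiable Frobenius-norm optimum is the smaller of two singular values.

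2. *The sharp convergence rate.* The $k$th Krylov subspace always contains an $X$ with spectral-norm backward error at most $\|A\|_2\sin(\pi/(4k+2))$. The constant is best possible for every $k$, and a single perturbation of $A$ serves all right-hand sides.

3. *A difference between $d=1$ and $d=2$.* For one right-hand side, no vector can be certified to beat both LSQR and LSMR by more than a factor 2. For two right-hand sides, the new method can stop after one iteration while block LSQR, block LSMR, and their convex combinations need a number of iterations proportional to $\operatorname{cond}(A)$.

All statements about algorithms assume exact arithmetic.

**1.1. Overview.** Section 2 defines the backward errors and discusses earlier work. Section 3 proves (1.1). Section 4 derives the algorithm, and section 5 its convergence rate. Section 6 compares it with LSQR and LSMR. Section 7 concludes.

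**1.2. Notation.** All matrices are real. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $S$, $n_+(S)$ is the number of positive eigenvalues, and $\succeq$ is the positive semidefinite order. The orthogonal projector onto a subspace $\mathcal Y$ is $\Pi_{\mathcal Y}$. We set $\sigma_{\min}(L)=\lambda_1(LL^T)^{1/2}$ and $\mathcal K_k(S,Z)=\operatorname{range}[Z,SZ,\dots,S^{k-1}Z]$. For matrices $A$ and $M$ with the same number of rows,

$$H(c;A,M)=\begin{pmatrix}AA^T&cI\\ cI&MM^T\end{pmatrix}.$$

Superscripts $C$ and $M$ mark the iterates of LSQR and LSMR, as in [8].

## 2. The backward error

Perturbations of $B$ are often given a weight $\tau$. Any $0<\tau<\infty$ reduces to $\tau=1$ on replacing $(B,X)$ by $(\tau B,\tau X)$, so we take $\tau=1$.

DEFINITION 2.1. *The backward errors $\mu_2(X)$ and $\mu_F(X)$ are the smallest values of $\|[F,E]\|$ and $\|[F,E]\|_F$, respectively, subject to*

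$$(A+E)^T\big(B+F-(A+E)X\big)=0.\tag{2.1}$$

*A pair $(\epsilon_1,\epsilon_2)$ of positive numbers is* admissible *for $X$ if there are $E_1,E_2,F$ with*

$$(A+E_1)^T\big(B+F-(A+E_2)X\big)=0,\qquad \|E_1\|<\epsilon_1,\quad \|[F,E_2]\|<\epsilon_2.\tag{2.2}$$

*The* split backward error *$\eta(X)$ is the infimum of $\max\{\epsilon_1,\epsilon_2\}$ over the admissible pairs.*

In each case the same perturbed matrices must serve all columns of $X$. Relations of the form (2.2) are familiar from the rounding error analysis of the augmented system, as is the fact that the two perturbations can be merged [9, Chap. 20]. The version we need uses the projector construction of [19, 22].

LEMMA 2.2. *For every $X$,*

$$\eta(X)\le\mu_2(X)\le\sqrt2\,\eta(X),\qquad \mu_2(X)\le\mu_F(X)\le\sqrt{2d}\,\eta(X).$$

*If $d=1$, then $\mu_F(X)^2$ is the infimum of $\epsilon_1^2+\epsilon_2^2$ over the admissible pairs.*

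*Proof.* The inequalities $\eta\le\mu_2\le\mu_F$ are immediate. Suppose that (2.2) holds. Let $R'=B+F-(A+E_2)X$, and let $\Pi$ project onto its range. With $Z=\binom{I}{-X}$, replacing $[F,E_2]$ by $[F,E_2]ZZ^\dagger$ leaves $R'$ unchanged, so we may assume that $\operatorname{rank}[F,E_2]\le d$. Put

$$[\widehat F,\widehat E]=\Pi[0,E_1]+(I-\Pi)[F,E_2].$$

Then $\Pi(A+\widehat E)=0$ and $(I-\Pi)(B+\widehat F-(A+\widehat E)X)=0$, which together give (2.1). The two summands have orthogonal ranges and rank at most $d$. Hence $\mu_2^2\le\epsilon_1^2+\epsilon_2^2$ and $\mu_F^2\le d(\epsilon_1^2+\epsilon_2^2)$.

Conversely, let $(E,F)$ satisfy (2.1), and let $\Pi$ project onto the range of the perturbed residual. By the same two identities, $\Pi E$ and $(I-\Pi)[F,E]$ may serve as $E_1$ and $[F,E_2]$ in the equation in (2.2). Their squared norms add up to at most $\|[F,E]\|_F^2$. ∎

**2.1. Earlier work.** Most of the literature concerns the backward error of a given $X$.

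- In 1995, Waldén, Karlson, and Sun [22] found a formula for $\mu_F$ when $d=1$. Sun [19] extended it to all $d$ in 1996.
- In 1997, Karlson and Waldén [11] introduced a simpler estimate. It is accurate to a factor $\sqrt2$, as shown by Gratton, Jiránek, and Titley-Peloquin [5] for $d=1$ and by Hallman [6] in general. Hallman [7] has since given a variational formula for $\mu_F$.
- In 2010, Jiránek and Titley-Peloquin [10] bounded $\mu_F$ for LSQR by backward errors of projected problems. These bounds are the starting point of LSMB, and we use the same projection in section 4.
- In 2026, Dereziński, Nakatsukasa, and Rebrova [2] proved rates for the backward error of *linear systems*: $O(1/k^2)$ in the positive semidefinite case and $O(\log(\operatorname{cond}A)/k)$ in general. Dereziński, Mahoney, Meyer, and Musco [1] showed that deterministic methods cannot avoid the logarithm.

Formula (1.1) resembles the one-parameter formulas for the real stability radius [18] and for the distance to a multiple eigenvalue [16]. Our main tool is a max-min principle for pairs of quadratic forms stated by Karow [12].

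## 3. The smallest backward error in a subspace

**3.1. Two quadratic forms.** The following lemma is the real case of Karow's principle [12]. For $j=1$ it is Yuan's lemma [23]. We include a proof because the algorithm uses the construction.

LEMMA 3.1. *Let $P$ and $Q$ be symmetric, and suppose that $n_+((1-s)P+sQ)\ge j\ge1$ for all $s\in[0,1]$. Then $P$ and $Q$ are both positive definite on some subspace of dimension $j$.*

*Proof.* By compactness there is a $\delta>0$ such that the $j$th largest eigenvalue of $(1-s)P+sQ$ is at least $3\delta$ for all $s\in[0,1]$. Subtract $\delta I$ from each matrix and add to each a symmetric perturbation of norm at most $\delta$. This preserves the hypothesis and can only decrease the two forms. We may therefore assume the generic situation, in which $P$ and $Q$ are nonsingular and $P^{-1}Q$ has distinct eigenvalues.

If $z,z'$ are possibly complex eigenvectors of $P^{-1}Q$ for $\lambda\ne\lambda'$, then $\lambda z^TPz'=z^TQz'=\lambda'z^TPz'$, so all three vanish. The space is thus a direct sum of real invariant lines and planes that are mutually orthogonal in both forms. The planes correspond to pairs of nonreal eigenvalues.

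On such a plane $P$ is indefinite, and in suitable coordinates

$$P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Q=\begin{pmatrix}\xi_1&\xi\\ \xi&\xi_2\end{pmatrix}.$$

Since $\det(Q-\lambda P)=\xi_1\xi_2-(\xi-\lambda)^2$ has no real root, $\xi_1\xi_2<0$. Every convex combination of $P$ and $Q$ then has negative determinant, so the plane contributes exactly one positive eigenvalue for each $s$. It also contains a vector on which both forms are positive: take the coordinate vector on which $Q>0$ and tilt it slightly.

On a line both forms are nonzero. A line on which both are positive contributes one positive eigenvalue for each $s$, and a line on which both are negative contributes none. Choose a vector positive for both forms in each plane and in each line of the first kind. If this gives at least $j$ vectors, we are done. Otherwise it gives $j-h$ vectors with $h\ge1$, and the lines of mixed sign contribute at least $h$ positive eigenvalues for each $s$.

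Each mixed line has a spanning vector on which the values of $(P,Q)$ are either $(\sigma,\sigma-1)$ or $(-\rho,1-\rho)$, with $\sigma,\rho\in(0,1)$. It contributes when $s<\sigma$ or $s>\rho$, respectively. Order these numbers as $\sigma_1\ge\sigma_2\ge\cdots$ and $\rho_1\le\rho_2\le\cdots$. Taking $s=0$ and $s=1$ shows that each list has at least $h$ members. Moreover,

$$\rho_{h+1-i}<\sigma_i,\qquad 1\le i\le h,$$

since otherwise at most $(i-1)+(h-i)<h$ mixed lines would contribute at $s=\sigma_i$. On the sum of the two corresponding vectors, both forms take the value $\sigma_i-\rho_{h+1-i}>0$. We now have $j$ vectors that are positive and mutually orthogonal in both forms, and their span is the required subspace. ∎

**3.2. Products of low rank.** The Eckart–Young theorem gives the distance from one matrix to the matrices of rank at most $\ell$. We need its analogue for a product in which both factors may move.

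THEOREM 3.2. *Let $A$ and $M$ have $m$ rows, let $0\le\ell<m$, and let $\epsilon_1,\epsilon_2>0$. The following are equivalent.*

(i) *There are $E$ and $\Delta$ with $\|E\|<\epsilon_1$, $\|\Delta\|<\epsilon_2$, and $\operatorname{rank}\big((A+E)^T(M+\Delta)\big)\le\ell$.*

(ii) *There are subspaces $\mathcal Y\perp\mathcal W$ of $\mathbb R^m$ with $\dim\mathcal Y+\dim\mathcal W\ge m-\ell$, $\|\Pi_{\mathcal Y}A\|<\epsilon_1$, and $\|\Pi_{\mathcal W}M\|<\epsilon_2$.*

(iii) *For every $c\ge0$,*

$$n_+\big(\operatorname{diag}(\epsilon_1^2I,\epsilon_2^2I)-H(c;A,M)\big)\ge m-\ell.\tag{3.1}$$

*Proof.* (i)$\Rightarrow$(ii). Take

$$\mathcal Y=\ker(A+E)^T,\qquad \mathcal W=\operatorname{range}(A+E)\cap\ker(M+\Delta)^T.$$

The restriction of $(M+\Delta)^T$ to $\operatorname{range}(A+E)=\mathcal Y^\perp$ has rank at most $\ell$, so $\dim\mathcal W\ge m-\dim\mathcal Y-\ell$. Also $\Pi_{\mathcal Y}A=-\Pi_{\mathcal Y}E$ and $\Pi_{\mathcal W}M=-\Pi_{\mathcal W}\Delta$.

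(ii)$\Rightarrow$(i). With $E=-\Pi_{\mathcal Y}A$ and $\Delta=-\Pi_{\mathcal W}M$,

$$(A+E)^T(M+\Delta)=A^T(I-\Pi_{\mathcal Y}-\Pi_{\mathcal W})M,\tag{3.2}$$

which has rank at most $\ell$.

For the remaining implications put $P=\epsilon_1^2I-AA^T$ and $S=\epsilon_2^2I-MM^T$. The matrix in (3.1) has the quadratic form

$$y^TPy+w^TSw-2c\,y^Tw.$$

(ii)$\Rightarrow$(iii). This form is positive definite on $\mathcal Y\times\mathcal W$, where the last term vanishes.

(iii)$\Rightarrow$(ii). For $c>\max\{\|P\|,\|S\|\}$ the matrix in (3.1) automatically has $m$ positive eigenvalues. Only a compact range of $c$ is therefore at issue, and (iii) survives a small decrease of $\epsilon_2$. So we may assume that $S$ is nonsingular. Taking a Schur complement in (3.1) gives

$$n_+(P-c^2S^{-1})\ge j:=m-\ell-n_+(S)\qquad\text{for all }c\ge0.$$

We also have $n_+(-S^{-1})=m-n_+(S)\ge j$. If $j\ge1$, Lemma 3.1 with $Q=-S^{-1}$ provides a $j$-dimensional subspace $\mathcal Y$ on which $P$ is positive definite and $S^{-1}$ is negative definite. If $j\le0$, take $\mathcal Y=\{0\}$.

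The subspaces $S^{-1}\mathcal Y$ and $\mathcal Y^\perp$ are orthogonal in the form $S$. They are complementary, because $y^TS^{-1}y\ne0$ for nonzero $y\in\mathcal Y$. Since $S$ is negative definite on $S^{-1}\mathcal Y$, all of its positive inertia lies in $\mathcal Y^\perp$. Hence $S$ is positive definite on some $\mathcal W\subseteq\mathcal Y^\perp$ of dimension $n_+(S)$, and (ii) holds. ∎

**3.3. The formula.** We now apply Theorem 3.2 to the normal equations.

THEOREM 3.3. *Let $V\in\mathbb R^{n\times\ell}$ have orthonormal columns, where $0\le\ell<m$, and let $M=[B,AV]$. A pair $(\epsilon_1,\epsilon_2)$ is admissible for some $X=VC$ if and only if (3.1) holds for all $c\ge0$. Consequently,*

$$\inf_C\eta(VC)^2=\max_{c\ge0}\lambda_{m-\ell}\big(H(c;A,M)\big).\tag{3.3}$$

*If $d=1$ and $J=\operatorname{diag}(I,-I)$, then*

$$\inf_C\mu_F(VC)^2=2\inf_{s\in\mathbb R}\max\Big\{|s|,\ \max_{c\ge0}\lambda_{m-\ell}\big(H(c;A,M)-sJ\big)\Big\}.\tag{3.4}$$

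*Proof.* For $X=VC$, the equation in (2.2) reads

$$(A+E_1)^T(M+\Delta)\binom{I}{-C}=0,\qquad \Delta=[F,E_2V].\tag{3.5}$$

The product $(A+E_1)^T(M+\Delta)$ has $d+\ell$ columns and nullity at least $d$. Since $\|\Delta\|\le\|[F,E_2]\|$, condition (i) of Theorem 3.2 holds.

Conversely, assume (i), and let $\mathcal Z$ be a $d$-dimensional subspace of the null space of the product. The subspaces $\operatorname{range}\binom{I}{-C}$ are dense among all $d$-dimensional subspaces. There are thus orthogonal matrices $O$ arbitrarily near $I$ for which $O\mathcal Z$ has this form. Replace $M+\Delta$ by $(M+\Delta)O^T$, with $O$ so near $I$ that still $\|\Delta\|<\epsilon_2$. Writing $\Delta=[F,\Delta_1]$, $E_1=E$, and $E_2=\Delta_1V^T$ gives (3.5), and $\|[F,E_2]\|=\|\Delta\|$. This proves the first statement.

The maxima over $c$ are attained, because the eigenvalues in question are continuous and tend to $-\infty$ as $c\to\infty$. Write $\epsilon_1^2=t+s$ and $\epsilon_2^2=t-s$, where $t>|s|$. Then (3.1) holds for all $c$ exactly when

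$$t>\max_{c\ge0}\lambda_{m-\ell}\big(H(c;A,M)-sJ\big).$$

Taking $s=0$ gives (3.3). Minimizing $\epsilon_1^2+\epsilon_2^2=2t$ gives (3.4) by Lemma 2.2. ∎

The proof says how to find $X$. By (3.2), once $\mathcal Y$ and $\mathcal W$ are known it suffices to impose the Petrov–Galerkin condition

$$\operatorname{range}(B-AVC)\subseteq\mathcal Y\oplus\mathcal W.\tag{3.6}$$

The rotation $O$ is needed only if this system has no solution. In the directions $\mathcal Y$ the residual is nearly annihilated by $A^T$, which is what LSMR aims for. In the directions $\mathcal W$ it is small, which is what LSQR aims for. The parameter $c$ is a Lagrange multiplier for the constraint $\mathcal Y\perp\mathcal W$.

This parameter cannot be dropped. For $A=B=e_1\in\mathbb R^2$ and $\ell=0$, the eigenvalue in (3.3) is $\min\{c,1-c\}$. It vanishes at $c=0$, whereas $\eta(0)^2=1/2$.

Theorem 3.2 also evaluates $\eta$ at a given $X$. Multiply the equation in (2.2) on the right by $(I+X^TX)^{-1/2}$ and take $\ell=0$. This gives

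$$\eta(X)^2=\max_{c\ge0}\lambda_m\big(H(c;A,N)\big),\qquad N=(B-AX)(I+X^TX)^{-1/2},$$

which determines $\mu_2(X)$ to within $\sqrt2$ for any $d$.

## 4. The algorithm

**4.1. What the computed products can certify.** Formula (3.3) involves all of $A$. Suppose instead that a solver has computed only $AV$ and $A^TU$. Here $V\in\mathbb R^{n\times\ell}$ and $U\in\mathbb R^{m\times p}$ have orthonormal columns, $AV$ has full column rank, and

$$\operatorname{range}U=\operatorname{range}[B,AV].$$

The matrix $V$ is otherwise arbitrary, so it may come from a preconditioned or recycled iteration. Let $q=p-\ell\le d$. If $q=0$, then $AVC=B$ has a solution, so we assume that $q\ge1$.

Call $\widetilde A\in\mathbb R^{m\times n}$ *compatible* if $\widetilde AV=AV$ and $\widetilde A^TU=A^TU$. The *certified* backward errors $\overline\eta(X)$, $\overline\mu_2(X)$, and $\overline\mu_F(X)$ are the suprema of $\eta(X)$, $\mu_2(X)$, and $\mu_F(X)$ over all compatible $\widetilde A$. They are the best upper bounds available without further information about $A$. Define the computable quantities

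$$L=U^TA,\qquad \widehat M=U^T[B,AV],\qquad f(c)=\lambda_q\big(H(c;L,\widehat M)\big),$$

$$\eta_*^2=\max_{c\ge0}\min\{c,f(c)\}.\tag{4.1}$$

THEOREM 4.1. *Suppose that $m>p$, and let $X$ range over all of $\mathbb R^{n\times d}$.*

(a) *We have $\eta_*\le\inf_X\overline\eta(X)\le\sqrt2\,\eta_*$. If $m\ge n+2d$, then $\inf_X\overline\eta(X)=\eta_*$.*

(b) *If $d=1$, then $\inf_X\overline\mu_F(X)=\min\{\sigma_{\min}(L),\sigma_{\min}(\widehat M)\}$.*

*Proof.* We first exclude matrices $X$ outside the subspace. Suppose that a column $x=Xe_i$ has $v=(I-VV^T)x\ne0$. For a unit vector $u$ orthogonal to $U$, the matrix $A+tuv^T$ is compatible for every $t$. Multiply its equation (2.2) by $x^T$ on the left and $e_i$ on the right. If the perturbations stayed bounded as $t\to\infty$, we would get $-t^2\|v\|^4+O(t)=0$. Thus $\overline\eta(X)=\infty$, and only $X=VC$ need be considered.

*Lower bounds.* The matrix $A_0=UU^TA$ is compatible. In the basis formed by $U$ and a complement, $H(c;A_0,[B,AV])$ is the direct sum of $H(c;L,\widehat M)$ and $m-p$ copies of $\left(\begin{smallmatrix}0&c\\c&0\end{smallmatrix}\right)$. No eigenvalue is below $-c$, and $m-\ell=(m-p)+q$. The eigenvalue in (3.3) is therefore the $q$th smallest among the eigenvalues of $H(c;L,\widehat M)$ together with $m-p$ copies of $c$. Hence

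$$\lambda_{m-\ell}\big(H(c;A_0,[B,AV])\big)\ge\min\{c,f(c)\},\quad\text{with equality if }m-p\ge q.\tag{4.2}$$

Theorem 3.3 now gives the lower bound in (a).

For (b), let $(\epsilon_1,\epsilon_2)$ be admissible for $VC$ and $A_0$, and take $c=\epsilon_1\epsilon_2$ in (3.1). The $m-p$ blocks

$$\begin{pmatrix}\epsilon_1^2&-c\\-c&\epsilon_2^2\end{pmatrix}$$

have eigenvalues $0$ and $\epsilon_1^2+\epsilon_2^2$. Since $m-\ell=m-p+1$, the remaining block has a positive eigenvalue. That block is $\preceq(\epsilon_1^2+\epsilon_2^2)I-\operatorname{diag}(LL^T,\widehat M\widehat M^T)$. So $\epsilon_1^2+\epsilon_2^2>\min\{\sigma_{\min}(L),\sigma_{\min}(\widehat M)\}^2$, and Lemma 2.2 applies.

*Upper bounds.* Consider the projected problem with $z$ zero rows appended,

$$A_s=\binom{L}{0},\qquad B_s=\binom{U^TB}{0},\tag{4.3}$$

where either $z=0$, or $z=q$ and $m\ge n+2d$. We claim that a pair admissible for $X=VC$ in (4.3) is admissible for $X$ and every compatible $\widetilde A$.

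Let $U_\perp$ be an orthonormal complement of $U$. The matrix $U_\perp^T\widetilde A$ annihilates $V$, so its left null space has dimension at least $(m-p)-(n-\ell)=m-n-q$. In either case there are therefore $z$ orthonormal columns $U_0$ with $U_0^TU=0$ and $U_0^T\widetilde A=0$. With $\widetilde U=[U,U_0]$,

$$\widetilde U^T\widetilde A=A_s,\qquad B-\widetilde AX=\widetilde U(B_s-A_sX).$$

If $E_1,E_2,F$ satisfy (2.2) for (4.3), with perturbed residual $R'$, then $\widetilde UE_1,\widetilde UE_2,\widetilde UF$ give the perturbed residual $\widetilde UR'$ for $(\widetilde A,B)$. Since $(\widetilde A+\widetilde UE_1)^T\widetilde UR'=(A_s+E_1)^TR'=0$, the claim follows.

For $z=q$, Theorem 3.3 and the calculation behind (4.2) show that the optimum for (4.3) is $\eta_*$. For $z=0$, its square is $t=\max f=f(c_0)$ for some $c_0\ge0$. Since $f$ has Lipschitz constant 1, we have $\min\{c,f(c)\}\ge t/2$ at $c=\max\{c_0,t/2\}$. Thus $t\le2\eta_*^2$, which proves (a).

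For (b), take $z=0$, so that condition (ii) of Theorem 3.2 requires total dimension 1. Let $\mathcal Y$ be spanned by an eigenvector for $\lambda_1(LL^T)$, and let $\mathcal W=\{0\}$. Every pair with $\epsilon_1>\sigma_{\min}(L)$ and $\epsilon_2>0$ is then admissible for some $VC$. Exchanging the roles of $\mathcal Y$ and $\mathcal W$ does the same for $\epsilon_1>0$ and $\epsilon_2>\sigma_{\min}(\widehat M)$. Lemma 2.2 completes the proof. ∎

**4.2. Stopping criterion.** The maximization in (4.1) can be replaced by a short list of inertia computations.

LEMMA 4.2. *Let $\epsilon>0$, $\theta>1$, and $\Lambda\ge\max\{\|L\|^2,\|\widehat M\|^2\}$. Let $c_i=\theta^i\epsilon^2$ for $i=0,1,\dots$, ending with the first $c_i\ge\Lambda$. If*

$$n_+\big(\epsilon^2I-H(c_i;L,\widehat M)\big)\ge q\quad\text{for every }i,\tag{4.4}$$

*then $\eta_*<\sqrt\theta\,\epsilon$. Otherwise $\eta_*\ge\epsilon$.*

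*Proof.* Condition (4.4) says that $f(c_i)<\epsilon^2$ for all $i$. If it fails at some $i$, then $\min\{c_i,f(c_i)\}\ge\epsilon^2$. Suppose that it holds. For $c_i\le c\le\theta c_i$ we have $H(c;L,\widehat M)\preceq(c/c_i)H(c_i;L,\widehat M)$, so $f(c)<\theta\epsilon^2$. For $c\ge\Lambda$ we have $f(c)\le\Lambda-c\le0$. For $c<\epsilon^2$ the minimum in (4.1) is below $\epsilon^2$. ∎

**4.3. Pseudocode.** After $k$ steps, the block Golub–Kahan process [4], with dependent columns removed, provides orthonormal bases $V_k$ and $U_{k+1}$ of

$$\mathcal K_k(A^TA,A^TB)\quad\text{and}\quad\mathcal K_{k+1}(AA^T,B)=\operatorname{range}[B,AV_k],$$

together with $AV_k$ and $A^TU_{k+1}$. Since $\operatorname{range}V_k\subseteq\operatorname{range}A^T$, the matrix $AV_k$ has full column rank, and section 4.1 applies. Write $\eta_k$ for the value of $\eta_*$, with $\eta_k=0$ if $q=0$. For $m\ge n+2d$, a tolerance $\epsilon$, and $\theta>1$, the method is as follows.

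1. For $k=0,1,2,\dots$ repeat steps 2–3.
2. (Extend the bases) Compute $V_k$, $U_{k+1}$, $LL^T$, and $\widehat M$. If $q=0$, solve $AV_kC=B$ and return $V_kC$.
3. (Test) If (4.4) holds, go to step 4.
4. (Split the residual space) For problem (4.3) with $z=q$ and $\epsilon_1=\epsilon_2=\sqrt\theta\,\epsilon$, construct $\mathcal Y$ and $\mathcal W$ as in Lemma 3.1 and Theorem 3.2.
5. (Form the iterate) Obtain $C$ for the projected problem as in Theorem 3.3, and return $X=V_kC$.

Theorem 4.1 and its proof, with Lemmas 2.2 and 4.2, give the following guarantee.

COROLLARY 4.3. *For $m\ge n+2d$, the method returns an $X$ with $\overline\eta(X)<\sqrt\theta\,\epsilon$ and $\overline\mu_2(X)<\sqrt{2\theta}\,\epsilon$. It stops no later than the first iteration at which any $X'\in\mathbb R^{n\times d}$ has $\overline\eta(X')<\epsilon$, and hence no later than the first at which any $X'$ has $\overline\mu_2(X')<\epsilon$.*

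**4.4. Complexity.** Fix any $\Lambda\ge\|[B,A]\|^2$. The grid then has $O(1+\log_\theta(\Lambda/\epsilon^2))$ points. After its two halves are interleaved, $H(c_i;L,\widehat M)$ is block tridiagonal with blocks of order at most $2d$. An iteration changes the last diagonal block and appends one block row and column. A block $LDL^T$ recurrence therefore updates each inertia in (4.4) with $O(d^3)$ operations, provided that its pivots are nonsingular.

Steps 4 and 5 are performed once. They use a fixed number of dense factorizations and eigendecompositions of order at most $(k+2)d$, preceded in degenerate cases by the small perturbations described in the proofs. The basis $V_k$ must be stored or regenerated in a second pass.

## 5. Convergence

Let

$$\chi_k=\sin\frac{\pi}{4k+2}.$$

As in the analysis of positive semidefinite systems in [2], we approximate the function $s$ by the reciprocal of a polynomial. Here the polynomial must be odd, so no such approximation is possible near $s=0$. For linear systems this obstacle produces the logarithm in [1, 2]. A least-squares perturbation avoids it by setting the small singular values to zero.

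THEOREM 5.1. *Let $k\ge1$.*

(a) *There is a polynomial $\psi$ of degree $k-1$, depending only on $k$, with the following property. For every $A$ with $\|A\|\le1$ there is an $A'$ with $\|A'-A\|\le\chi_k$ such that $\psi(A^TA)A^TB$ solves $\min_X\|A'X-B\|_F$ for every $B$.*

(b) *For all $A$ and $B$, some $X=V_kC$ has $\mu_2(X)\le\chi_k\|A\|$. Moreover, $\eta_k\le\chi_k\|A\|$.*

(c) *There is a square matrix $A$ with $\|A\|=1$ such that, for $b=\beta e_1$ with $\beta>2$, every $x\in\mathcal K_k(A^TA,A^Tb)$ has*

$$\mu_2(x)\ge\eta(x)\ge\chi_k\sqrt{1-4/\beta^2}.$$

*Proof.* (a) The Chebyshev polynomial $T_{2k+1}$ satisfies $(-1)^kT_{2k+1}(\sin t)=\sin((2k+1)t)$. The numerator of

$$\phi(s)=\frac{s-(-1)^k\chi_kT_{2k+1}(s)}{s^2-\chi_k^2}$$

is therefore odd and vanishes at $\pm\chi_k$. So $\phi(s)=s\psi(s^2)$ for a polynomial $\psi$ of degree $k-1$. For $\chi_k<s\le1$ the numerator lies between $s-\chi_k$ and $s+\chi_k$, which gives

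$$\frac1{s+\chi_k}\le\phi(s)\le\frac1{s-\chi_k},\qquad\text{that is,}\qquad\Big|\frac1{\phi(s)}-s\Big|\le\chi_k.$$

Given a singular value decomposition $A=\sum_i\sigma_iu_iv_i^T$, put

$$A'=\sum_{\sigma_i>\chi_k}\phi(\sigma_i)^{-1}u_iv_i^T.$$

Then $\|A'-A\|\le\chi_k$, and $A'\psi(A^TA)A^T=\sum_{\sigma_i>\chi_k}u_iu_i^T$ is the orthogonal projector onto $\operatorname{range}A'$.

(b) The first statement is (a) after scaling. For the second, apply the first to $A_0=U_{k+1}U_{k+1}^TA$. This matrix has norm at most $\|A\|$ and generates the same subspace $\operatorname{range}V_k$. By (3.3) and (4.2), which also holds for $m=p$, every $V_kC$ has split backward error at least $\eta_k$ for $A_0$.

(c) Let $A$ be lower bidiagonal of order $k+1$. Let its first and last diagonal entries be $1/\sqrt2$ and its other bidiagonal entries be $1/2$. The Krylov subspace is spanned by $V=[e_1,\dots,e_k]$. Let $G$ be $AV$ without its first row.

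The singular values of a square bidiagonal matrix, together with their negatives, are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and the same entries along its off-diagonal. For $A$ these eigenvalues are $\cos t_j$, where $t_j=j\pi/(2k+1)$ and $0\le j\le2k+1$. The eigenvectors are $(\cos it_j)_{i=0}^{2k+1}$ with the two end entries divided by $\sqrt2$. For $G$ the eigenvalues are $\cos t_j$ with $1\le j\le2k$, and the eigenvectors are $(\sin it_j)_{i=1}^{2k}$. Hence $\|A\|=1$ and $\sigma_{\min}(A)=\sigma_{\min}(G)=\cos t_k=\chi_k$.

Let $M=[b,AV]$, and let $z=\binom{\zeta}{y}$ be a unit vector. If $|\zeta|\ge2/\beta$, then $\|Mz\|\ge1$. Otherwise $\|Mz\|\ge\|Gy\|\ge\chi_k\sqrt{1-4/\beta^2}$. Since $M$ is square and $m-\ell=1$, the choice $c=0$ in (3.3) proves the claim. ∎

In particular, the method of section 4.3 stops after at most $\lceil\pi\|A\|/(4\epsilon)\rceil$ iterations, whatever the rank and condition number of $A$ and the number of right-hand sides.

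## 6. Comparison with LSQR and LSMR

**6.1. One right-hand side.** Hallman and Gu compared LSQR and LSMR with their estimate along the segment between the two iterates. Theorem 4.1(b) allows a comparison with all vectors. Recall that $\omega^C=\|r_k^C\|/\sqrt{1+\|x_k^C\|^2}$ and $\|A^Tr_k^M\|/\|r_k^M\|$ are computable upper bounds on $\mu_F(x_k^C)$ and $\mu_F(x_k^M)$; see [8, sect. 3].

THEOREM 6.1. *Let $d=1$ and $m>k+1$, and suppose that the Golub–Kahan coefficients $\alpha_i,\beta_i$ are nonzero for $i\le k+1$. Then*

$$\min\Big\{\omega^C,\frac{\|A^Tr_k^M\|}{\|r_k^M\|}\Big\}\le2\inf_{x\in\mathbb R^n}\overline\mu_F(x).$$

*Proof.* Without changing $LL^T$, replace $L$ by the square lower bidiagonal matrix $U_{k+1}^TAV_{k+1}$. Let $G$ consist of its first $k$ columns, so that $\widehat M=[\beta_1e_1,G]$ is upper bidiagonal. Let $w$ be a unit vector orthogonal to $\operatorname{range}G$, and put

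$$D=\binom{\widehat M^{-1}}{0}-\binom{0}{L^{-1}}\in\mathbb R^{(k+2)\times(k+1)}.$$

The two terms occupy disjoint sets of entries, and $DG=0$. Therefore

$$\max\{\|\widehat M^{-1}\|,\|L^{-1}\|\}\le\|D\|_F=\|Dw\|\le\|\widehat M^{-1}w\|+\|L^{-1}w\|.\tag{6.1}$$

The projected LSQR residual $\widehat M\binom{1}{-V_k^Tx_k^C}$ is a multiple of $w$, so $\|\widehat M^{-1}w\|=1/\omega^C$. The projected LSMR residual $t$ minimizes $\|L^Tt\|$ over $\beta_1e_1+\operatorname{range}G$, so $LL^Tt=\zeta w$ for some $\zeta\ne0$. It follows that

$$|\zeta|\,\|L^{-1}w\|\,\|L^Tt\|=\|L^Tt\|^2=\zeta w^Tt\le|\zeta|\,\|t\|,$$

and hence $\|L^{-1}w\|\le\|r_k^M\|/\|A^Tr_k^M\|$. Now combine (6.1) with Theorem 4.1(b). ∎

**6.2. Two right-hand sides.** Block LSQR [15] and block LSMR [21] choose $X_k^C$ and $X_k^M$ of the form $V_kC$ to minimize $\|B-AX\|_F$ and $\|A^T(B-AX)\|_F$, respectively. Theorem 6.1 has no analogue for them, even if they are credited with their true backward errors.

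THEOREM 6.2. *Let $K\ge1$ be an integer and let $0<\zeta\le1/2$. There is a matrix $A$ of full column rank, with $m=n+4$ and $\operatorname{cond}(A)\le7K/\zeta^2$, that has the following property. For every sufficiently small $\delta>0$ there is a $B$ with two columns for which $\eta_1\le\delta$, while*

$$\eta\big((1-\gamma)X_k^C+\gamma X_k^M\big)\ge\frac{\delta}{13\zeta}\qquad\text{for all }0\le k\le K\text{ and }0\le\gamma\le1.$$

*Proof.* Let $G$ be lower bidiagonal of order $K+1$, with diagonal $\alpha_1,\dots,\alpha_{K+1}$ and subdiagonal $\beta_2,\dots,\beta_{K+1}$. Take

$$\alpha_1=\frac{\zeta^2}{3K},\qquad\beta_2=\zeta\alpha_1,\qquad\alpha_2=K^{-1/2},$$

and let the other entries be 1, so that $\|G\|\le2$. Define $\rho_1=1$, $\rho_{j+1}=-\alpha_j\rho_j/\beta_{j+1}$, and $z_k=(\rho_1,\dots,\rho_{k+1},0,\dots,0)^T$. Then $G^Tz_k=\alpha_{k+1}\rho_{k+1}e_{k+1}$, and for $1\le k\le K$,

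$$\alpha_{k+1}|\rho_{k+1}|=\frac1{\zeta\sqrt K},\qquad\zeta^{-2}\le\|z_k\|^2\le3\zeta^{-2}.$$

The rows of $G^{-1}$ are $z_k^T/(\alpha_{k+1}\rho_{k+1})$. So $\|G^{-1}\|_F^2\le\alpha_1^{-2}+3K^2\le12K^2/\zeta^4$, and $\operatorname{cond}(G)\le7K/\zeta^2$.

For the problem $(G,e_1)$ the LSQR residuals are $t_k=z_k/\|z_k\|^2$. They satisfy

$$\|t_1\|\le\zeta,\qquad\|G^Tt_0\|=\alpha_1,\qquad\|G^Tt_k\|\ge\frac{\zeta}{3\sqrt K}=\frac{\alpha_1\sqrt K}{\zeta}\quad(1\le k\le K).$$

The residuals available at step $k$ form the affine hull of $t_0,\dots,t_k$, and the vectors $G^Tt_j$ are orthogonal. The LSMR residual $t_k^M$ is thus the convex combination of $t_0,\dots,t_k$ with weights proportional to $\|G^Tt_j\|^{-2}$. The weight of $t_0=e_1$ is at least $1/(1+\zeta^2)\ge1/2$, and every $t_j$ has a positive first entry. Also $\|G^Tt_k^M\|\le\alpha_1$. For $t=(1-\gamma)t_k+\gamma t_k^M$ we conclude that

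$$\|t\|\ge\frac14\quad\text{if }\gamma\ge\tfrac12\text{ or }k=0,\qquad \|G^Tt\|\ge\frac{\alpha_1}{2}\Big(\frac1\zeta-1\Big)\ge\frac{\alpha_1}{4\zeta}\quad\text{otherwise}.\tag{6.2}$$

Now let

$$A=\begin{pmatrix}G&0\\0&G\\0&0\end{pmatrix},\qquad B=[b_1,b_2]=\begin{pmatrix}(\delta/\alpha_1)e_1&0\\0&(\delta/\zeta)e_1\\e_1&0\end{pmatrix},$$

where the last block row has four rows. The block Krylov subspace is the direct sum of two copies of the Krylov subspace for $(G,e_1)$, and both block methods decouple.

At step 1, let the first column of $X$ be zero and the second be the LSQR iterate for $b_2$. The residual $r$ of the second column has norm at most $\delta$. Use Stewart's perturbation [20] $E_1=-b_1b_1^\dagger A$, which also has norm at most $\delta$, together with $E_2=0$ and $F=[0,-r]$. These satisfy the equation in (2.2) for every compatible matrix. Hence $\eta_1\le\delta$ by Theorem 4.1.

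Next let $X=(1-\gamma)X_k^C+\gamma X_k^M$. Its residual $[r_1,r_2]$ is $B$ with $e_1$ replaced by $t$ in the first two block rows. By (6.2),

$$\max\{\|A^Tr_1\|,\|r_2\|\}\ge\frac{\delta}{4\zeta}.\tag{6.3}$$

Below, the constants in $O(\cdot)$ depend only on $K$ and $\zeta$. Suppose that $\eta(X)<\epsilon=\delta/(13\zeta)$, and let $r_1',r_2'$ be the columns of the perturbed residual in (2.2). Since $\|X\|=O(\delta)$,

$$\|r_i'-r_i\|\le\epsilon+O(\delta^2),\qquad\|A^Tr_i'\|\le\epsilon\|r_i'\|.$$

From $\|r_1\|=1+O(\delta)$ and $\|A\|\le2$ we get $\|A^Tr_1\|\le3\epsilon+O(\delta^2)$. Since $r_2\in\operatorname{range}A$ and $\|r_2'\|=O(\delta)$,

$$\|r_2\|\le\|r_2-r_2'\|+\|A^\dagger\|\,\|A^Tr_2'\|\le\epsilon+O(\delta^2).$$

For small $\delta$ these two bounds contradict (6.3), because $3/13<1/4$. ∎

For example, take $\zeta=1/100$, $\epsilon=2\delta$, and $\theta=2$. The method of section 4.3 stops after at most one iteration with $\mu_2(X)<4\delta$. Block LSQR, block LSMR, and their convex combinations all have $\mu_2>7\delta$ for at least $K\ge\zeta^2\operatorname{cond}(A)/7$ iterations. Since $\delta$ may be arbitrarily small compared with the smallest singular value of $A$, the gain does not come from perturbing $A$ to a rank-deficient matrix. The conclusion is also unchanged if $B$ is multiplied on the right by an orthogonal matrix, so the decoupling need not be visible in the individual columns.

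## 7. Conclusion

Minimizing the least-squares backward error over a subspace is a low-rank approximation problem for a product of two matrices, and one scalar multiplier solves it. The answer is exact for the split backward error, within $\sqrt2$ for the spectral-norm backward error, and exact in the Frobenius norm for one right-hand side when a second parameter is added. The same formula determines what a solver can certify from the products it has computed, exactly so when $m\ge n+2d$.

For one right-hand side, our results show that the modest gain found by Hallman and Gu is inherent: no iterate can be certified from the same products to be more than twice as good as the better of LSQR and LSMR. For two right-hand sides, the gain over the block versions of these methods is unbounded.

Several questions remain. For $d>1$ we determine the minimum of $\mu_F$ only to within $\sqrt{2d}$. The method has a short recurrence for its stopping test but not for its iterate, and we have neither analyzed its rounding errors nor tested it numerically. Finally, when the tolerance exceeds the smallest singular value of $A$, a minimizer of the backward error may have a large norm, so a version with a constraint on $\|X\|$ would be useful.
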